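# Approximation Schemes for Wide ReLU Networks under Moment Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic regression with a linear combination of polynomially many ReLUs. We show that almost every such network can be learned efficiently under any high-dimensional input distribution with bounded moments. The distribution is unknown, may be discrete, and needs no symmetry, smoothness or anti-concentration. "Almost every" refers only to the hidden directions: the output weights and the labels are arbitrary.

For every $\gamma>0$ we obtain error $d^{\gamma}\cdot\mathsf{opt}+1/\mathrm{poly}(d)$ in polynomial time, where $\mathsf{opt}$ does not count zero-mean label noise. Under subexponential tails, which covers all isotropic log-concave distributions, we obtain error $(1+o(1))\,\mathsf{opt}+1/\mathrm{poly}(d)$ in quasi-polynomial time. This addresses, for wide networks, a question of Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi.

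Under our assumptions the moment tensors of the network need not be close to low rank, so we do not decompose them. We show that each hidden direction is nearly a fixed point of a reweighted Chow map, and that this map can be evaluated, up to a short list, at a point we do not know.

## 1 Introduction

Diakonikolas et al. [DGKKS20] gave approximation algorithms for fitting one ReLU to arbitrary labels under an unknown, non-Gaussian input distribution. They asked for approximation schemes for linear combinations of activations, that is, for networks
$$f_{a,W}(x)=\sum_{i=1}^k a_i\,\sigma(w_i\cdot x),\qquad \sigma(t)=\max\{t,0\}.$$

Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathbb R$ with marginal $\mathcal D_X$ and $\mathbb E y^2\le1$. Write $y^*(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal D_X)$. For a set $\mathcal W$ of hidden layers, put
$$\mathsf{opt}=\inf_{W\in\mathcal W}\mathsf{opt}_W,\qquad \mathsf{opt}_W=\min_{a\in\mathbb R^k}\|f_{a,W}-y^*\|^2 .$$
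A bound $\|h-y^*\|^2\le\alpha\,\mathsf{opt}+\epsilon$ with $\alpha\geq 1$ implies the same bound for the square loss. It is stronger, because the variance of the labels is not multiplied by $\alpha$.

When $k$ grows polynomially with $d$, even the case $\mathsf{opt}=0$ is poorly understood. The known polynomial-time algorithms need Gaussian inputs, or access to derivatives of the input density.

**Question 1.** *Can wide networks be learned robustly, in polynomial time, under an unknown input distribution that satisfies only moment bounds?*

Some networks must be excluded. On the uniform cube, every function of $x_1\sum_{j\in S}x_j$ is a combination of $O(d)$ functions $|\sum_{j\in S}x_j-tx_1|$. So the unrestricted problem contains learning parities with noise. We show that it suffices to exclude a vanishing fraction of the hidden layers.

**Definition 1.1.** The marginal $\mathcal D_X$ is *$(p,K)$-spread* if

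- $\mathbb E|x|^2=d$ and $\Sigma:=\mathbb E\,xx^\top\succeq I/K$;
- $(\mathbb E|v\cdot x|^q)^{1/q}\le Kq$ for all unit $v$ and $2\le q\le p$;
- $\Pr[|x|<\sqrt d/K]\le d^{-p}$.

For large $d$ and $p=O(\log d)$, this covers every isotropic log-concave distribution (the last condition follows from [Pao12]). It also covers every isotropic subgaussian distribution on the sphere, every $p$-wise independent distribution on $\{\pm1\}^d$ with $p$ even, and arbitrary mixtures of these.

Call $\mathcal W$ *typical* if it contains $k$ independent $N(0,I/d)$ vectors with probability at least $1-1/d$.

**Theorem 1.2.** *For all $c\ge1$ and $\gamma>0$ there is a $p$ such that the following holds for every $K\geq1$ and all large $d$. Let $k,1/\epsilon\le d^c$, and let $\mathcal D_X$ be $(p,K)$-spread. There is a typical set $\mathcal W$, not depending on the labels, for which an algorithm with $\mathrm{poly}(d)$ samples and time outputs, with probability $1-1/d$, a hypothesis $h$ with*
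$$\|h-y^*\|^2\le d^{\gamma}\cdot\mathsf{opt}+\epsilon .$$
*The algorithm is given only $c,\gamma,K$ and the samples.*

In particular, a network with random hidden weights, of any polynomial width, is learnable to inverse-polynomial error under arbitrary zero-mean label noise. With more time, the approximation factor tends to one.

**Theorem 1.3.** *Fix $c,K\geq1$, let $d$ be large, and let $k,1/\epsilon\le d^c$. If $\mathcal D_X$ is $(5\log d,K)$-spread, then for a typical $\mathcal W$ not depending on the labels, an algorithm with $d^{\mathrm{polylog}(d)}$ samples and time achieves, with probability $1-1/d$,*
$$\|h-y^*\|^2\le\Big(1+\frac1{\log d}\Big)\mathsf{opt}+\epsilon .$$

Both algorithms are improper, and the exponent in Theorem 1.2 is a large function of $c,\gamma,K$. We do not obtain a constant factor in polynomial time.

### 1.1 Our Approach

For Gaussian inputs, the Hermite tensors of the network are multiples of $\sum_i a_iw_i^{\otimes n}$. For spread inputs, each term comes with an error as large as the term itself. The weights need not even be identifiable. If $\mathcal D_X$ lives on two complementary subspaces, the data need not reveal how the two halves of the weight vectors are paired.

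We therefore look for a polynomial-size *list* containing an approximation of each $w_i$. This rests on three observations.

- **Each weight is nearly a fixed point.** Let $H_m$ be a Hermite polynomial of large constant degree. Multiplying the labels by $H_m(w_i\cdot x)$ cancels all the other neurons. After low-degree terms are removed, the resulting Chow vector points along $\Sigma w_i$. The Gaussian analysis is done over the weights, so the inputs need only moment bounds.
- **Ridge regression makes this map locally bounded.** The map has the form $w\mapsto T(u,u,u)$, where $u=w^{\otimes s}$ and $T$ is computed by ridge regression. Although $T$ can be large, its slice $T(w_i^{\otimes s})$ has Frobenius norm $O(|a_i|)$.
- **A locally bounded tensor can be evaluated at an unknown point.** A random contraction gives constant accuracy with a polynomial-size list. Each further bit of accuracy multiplies the list size by a constant.

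The fixed-point relation holds to accuracy about $d^{-1/4}$. From there we converge by matching reweighted Chow parameters. Finally we run least squares, with a three-piece hypothesis around each direction in the list.

### 1.2 Prior and Related Work

For a fixed architecture and Gaussian inputs, [LWY26] gives a proper polynomial-time approximation scheme. For classifiers that depend on constantly many directions, [DKM26] gives a quasi-polynomial scheme under log-concave marginals. Neither covers polynomial width.

Wide networks with positive output weights are learnable in polynomial time under Gaussian inputs [DDWZ26, Zhe26]. The latter work achieves an agnostic factor of $k^3\,\mathrm{polylog}(k/\epsilon)$. Tensor methods handle signed, non-degenerate networks under Gaussian inputs [BJW19, ATV21], or given the score functions of the density [JSA15]. The algorithm of [GKLW19] allows symmetric inputs, but needs as many outputs as hidden units.

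The closest result for general inputs is [DSV23]. It learns random networks under any distribution on the sphere in time $d^{\mathrm{poly}(1/\epsilon)}$, which is polynomial only for constant $\epsilon$. When the input distribution may be chosen after the weights, random networks are conditionally hard to learn [DV20]. To our knowledge, Theorem 1.2 is new already for $\mathsf{opt}=0$ and log-concave marginals.

We use several earlier ideas. Chow matching, the benchmark $\|f-y^*\|^2$ and the three-piece hypothesis are taken from [DGKKS20]; the last goes back to [Dan15]. Hermite expansion over random weights is used in [DFS16, DSV23]. Gaussian contraction of tensors and spectral truncation of their flattenings come from [MSS16, SS17].

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector, matrix or tensor. Operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$. For $g:\mathbb R\to\mathbb R$, put $g_w(x)=g(w\cdot x)$, and let $\|g\|_G$ be the $L^2$ norm of $g$ under $N(0,1)$.

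The monic Hermite polynomials are $H_j$. The part of the Hermite expansion of $g$ below degree $r$ is $g^{<r}$, and $g$ has *rank at least $r$* if $g^{<r}=0$. We take $\sigma'(t)=\mathbf 1[t>0]$.

**Problem Setup.** Fix
$$b=10c+10,\qquad \theta=d^{-b},\qquad s\ge20b\text{ an odd integer},\qquad m=3s,\qquad n=m+1,$$
and assume $p\ge4n$. The letter $C$ denotes constants that depend only on $c$ and $K$, and $d$ is large. Since $m$ is odd,
$$\beta:=\mathbb E[\sigma(Z)H_n(Z)]=\mathbb E[\sigma'(Z)H_m(Z)]=H_{m-1}(0)/\sqrt{2\pi}\neq0,\qquad Z\sim N(0,1).$$

**Lemma 2.1 (Reduction to the sphere).** *It suffices to prove Theorems 1.2 and 1.3 when $|x|=\sqrt d$ almost surely.*

*Proof.* Reweight $\mathcal D$ by $|x|^2/d$, and replace $(x,y)$ by $(\tilde x,\tilde y)=\sqrt d\,(x,y)/|x|$. This preserves $\Sigma$ and the bound $\mathbb Ey^2\le1$. For $2\le q\le p$, the new $q$-th moment in any direction is at most $K^{q-2}(Kq)^q+d^{q/2-p}$. So the new marginal is $(p,2K^2)$-spread.

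Extend hypotheses from the sphere by positive homogeneity. For homogeneous $h$, the old and new square losses differ by a constant, and hence so do the old and new values of $\|h-y^*\|^2$. Taking $h=\tilde y^*$ shows that the old value is the larger one. Networks are homogeneous, so a guarantee with factor $\alpha\ge1$ transfers back. Appendix B explains how to estimate expectations under the new distribution. ∎

From now on $|x|=\sqrt d$.

**Definition 2.2 (Reweighted Chow parameters).** For $F\in L^2(\mathcal D_X)$ and $w\in\mathbb R^d$, let
$$\chi_w(F)=\mathbb E[F(x)H_m(w\cdot x)\,x].$$

The moment bounds give $|\chi_w(F)|\le C\|F\|$ for $|w|\le2$.

**Lemma 2.3 (Averaging over a weight).** *Let $w\sim N(0,I/d)$, and let $g$ have rank at least $r$, where $r\le n$. For any bounded linear map $A$ from $L^2(\mathcal D_X)$ to a Hilbert space,*
$$\mathbb E_w\|Ag_w\|^2\le C\|g\|_G^2\,d^{-r/2}\,\|A^*A\|_{\rm HS}.\tag{1}$$
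*In particular, for $j\le n$ and $\phi\in L^2(\mathcal D_X)$,*
$$\mathbb E_w\big|\mathbb E_x[g_w\,x^{\otimes j}]\big|^2\le C\|g\|_G^2\,d^{(j-r)/2},\qquad \mathbb E_w\big|\mathbb E_x[g_w\phi\,x^{\otimes j}]\big|^2\le C\|g\|_G^2\|\phi\|^2d^{\,j-r/2}.\tag{2}$$

*Proof.* For independent $x,x'\sim\mathcal D_X$ and $j\le n$, conditioning on $x'$ gives
$$\mathbb E(x\cdot x')^{2j}\le Cd^{\,j}.\tag{3}$$
For fixed $x,x'$, the variables $w\cdot x$ and $w\cdot x'$ are standard Gaussians with correlation $x\cdot x'/d$. So the operator $\mathcal K=\mathbb E_w[g_w\otimes g_w]$ has kernel $\sum_{j\ge r}\hat g_j^2(x\cdot x'/d)^j$, where $\hat g_j$ are the normalized Hermite coefficients of $g$.

This kernel is at most $\|g\|_G^2|x\cdot x'/d|^r$ in absolute value, so $\|\mathcal K\|_{\rm HS}\le C\|g\|_G^2d^{-r/2}$. Now (1) follows from $\mathbb E\|Ag_w\|^2=\mathrm{tr}(A^*A\mathcal K)$ and Cauchy–Schwarz.

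For the two maps in (2), $A^*A$ has kernel $(x\cdot x')^j$ and $\phi(x)\phi(x')(x\cdot x')^j$ respectively. The Hilbert–Schmidt norms are at most $Cd^{j/2}$ and $d^j\|\phi\|^2$. ∎

**Organization.** Section 3 contains the tensor algorithms. Section 4 describes the Chow parameters of a random network. Section 5 combines them to list the hidden directions, and Section 6 proves the two theorems.

## 3 Evaluating a Tensor at an Unknown Point

Let $V=(\mathbb R^d)^{\otimes s}$. We view a symmetric tensor $T$ of order $n$ as an element of $V\otimes V\otimes V\otimes\mathbb R^d$. Arguments are contracted from the left. Thus $T(u)$ has order $2s+1$, and $T(u,u,u)\in\mathbb R^d$. In this section $B\ge1$ and $\zeta\in(0,1)$ are constants.

**Lemma 3.1.** *Given a matrix $M$, one can compute $O_{B,\zeta}(1)$ vectors with the following property. If $\|M-M_0\|_{\rm op}\le\zeta$ for some $M_0$ with $|M_0|\le B$, then every $Mz$ with $|z|\le1$ is within $3\zeta$ of one of them.*

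*Proof.* Take a $\zeta$-net of the ball of radius $B+\zeta$ in the span of the top $\lceil B^2/\zeta^2\rceil$ left singular vectors of $M$. The remaining singular values are at most $2\zeta$. ∎

**Lemma 3.2 (Constant accuracy).** *Given $T$, a randomized polynomial-time algorithm outputs a list with the following property. For each unit $u\in V$ with $|T(u)|\le B$, with probability $1-e^{-d}$, the list contains a vector within $9B\zeta$ of $T(u,u,u)$.*

*Proof.* Consider the linear maps $v\mapsto T(\cdot,v,\cdot)$ on $V$ and $Y\mapsto T(\cdot,\cdot,Y)$ on $V\otimes\mathbb R^d$. Let $\Pi$ and $\Pi'$ project onto their right singular spaces with singular values at most $B/\zeta$. By symmetry, these maps send $u$, and $u\otimes z$ for any unit $z$, to tensors of norm at most $B$. Hence
$$|u-\Pi u|\le\zeta,\qquad |u\otimes z-\Pi'(u\otimes z)|\le\zeta.\tag{4}$$

For $g\in V$, let $M(g)=T(g,\Pi\,\cdot,\Pi'\cdot)$, a matrix with rows indexed by $V$. For standard Gaussian $g$ this is a series $\sum_jg_jM_j$. Both $\|\sum M_jM_j^\top\|_{\rm op}$ and $\|\sum M_j^\top M_j\|_{\rm op}$ are at most $(B/\zeta)^2$.

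A Gaussian series of $d_1\times d_2$ matrices with both of these quantities at most $v$ has expected norm at most $\sqrt{2v\log(d_1+d_2)}$ [Tro15, Theorem 4.1.1]. So $\mathbb E\|M(g)\|_{\rm op}\le C(B/\zeta)\sqrt{\log d}$.

Write $g=tu+g'$ with $g'\perp u$. By Jensen's inequality the same bound holds for $M(g')$. Set $t_0=C'(B/\zeta^2)\sqrt{\log d}$ with $C'$ large. Since $t$ and $g'$ are independent, with probability $d^{-O(1)}$ we have both $t\in[t_0,t_0+1]$ and $\|M(g')\|_{\rm op}\le\zeta t_0/2$. In that case
$$\|M(g)/t_0-M(u)\|_{\rm op}\le\zeta,\qquad |M(u)|\le B.$$

Lemma 3.1, applied to $M(g)^\top/t_0$, then produces a $Y\in V\otimes\mathbb R^d$ within $4\zeta$ of $M(u)^\top u$. View $Y$ as a map from $V$ to $\mathbb R^d$. By (4),
$$|Yu-T(u,u,u)|\le4\zeta+2B\zeta.$$
Since $|Y|\le B+4$, a second application of Lemma 3.1 produces a vector within $3\zeta$ of $Yu$. Repeat with polynomially many $g$ and output all the vectors produced. ∎

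**Lemma 3.3 (Improving the accuracy).** *Given $T$, $\hat u\in V$ and $\delta\le1$, one can compute $O_{B,\zeta}(1)$ vectors in polynomial time with the following property. If $|u|\le2$, $|u-\hat u|\le\delta$ and $|T(u)|\le B$, then one of them is within $39\zeta\delta+4B\delta^2$ of $T(u,u,u)$.*

*Proof.* By convex minimization, find $v$ with $|v-\hat u|\le\delta$ and $|T(v)|\le2B$. Put $e=u-v$, so $|e|\le2\delta$. By symmetry,
$$T(u,u,u)=T(v,v+2e,u)+T(u,e,e).$$
The last term has norm at most $4B\delta^2$. Also $|(v+2e)\otimes u-\hat u\otimes\hat u|\le13\delta$. Viewing $T(v)$ as a map from $V\otimes V$ to $\mathbb R^d$, we get
$$T(v,v+2e,u)=T(v,\hat u,\hat u)+13\delta\,T(v)z\qquad\text{for some }|z|\le1.$$
The first term on the right is known, and Lemma 3.1 covers the second. ∎

## 4 Chow Parameters of a Random Network

Let $\Lambda$ range over the powers of two in $[1,d^{1/4}]$. Define the feature vector
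$$\Phi(x)=\big(x^{\otimes n}/\Lambda,\ (x^{\otimes j}/\theta)_{0\le j<n}\big),$$
and the operators
$$UF=\mathbb E[F\Phi],\qquad R_\Lambda=(I+U^*U)^{-1},\qquad \mathcal T_\Lambda F=\mathbb E[(R_\Lambda F)\,x^{\otimes n}].$$
The function $R_\Lambda F$ is the residual of ridge regression of $F$ on $\Phi$. The tensor $\mathcal T_\Lambda y^*$ is computable: it is $\Lambda$ times the first block of $(I+\mathbb E\Phi\Phi^\top)^{-1}\mathbb E[y\Phi]$.

The operators $R_\Lambda$, $UR_\Lambda$ and $UR_\Lambda U^*$ are contractions. A polynomial $\pi$ of degree below $n$, with coefficient tensors of norm at most $C$, equals $U^*v$ for some $|v|\le C\theta$. Therefore
$$|\mathcal T_\Lambda F|\le\Lambda\|F\|,\qquad \|R_\Lambda\pi\|\le C\theta,\qquad |\mathcal T_\Lambda\pi|\le C\Lambda\theta.\tag{5}$$
Apply this with $\pi=((w\cdot x)^m-H_m(w\cdot x))(z\cdot x)$ for unit $z$. For $|w|\le2$ and $u=w^{\otimes s}$ it gives
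$$\big|(\mathcal T_\Lambda F)(u,u,u)-\chi_w(R_\Lambda F)\big|\le C\theta\|F\|.\tag{6}$$

Let $\mathcal G$ consist of $\sigma$, the polynomials $H_j$ with $0.9m\le j\le m$, and $O(\log d)$ further functions with $\|g\|_G\le1$. The latter are specified in Section 6 and do not depend on $W$. Put
$$u_i=w_i^{\otimes s},\qquad J(v,v')=\mathbb E[\sigma'(v\cdot x)H_m(v'\cdot x)\,xx^\top].$$

**Lemma 4.1.** *With probability $1-1/(2d)$ over $W$, the following hold for all $i\ne j$ and all $\Lambda$.*

- **(W1)** $\big||w_i|-1\big|\le d^{-1/3}$ *and* $|w_i\cdot w_j|\le d^{-1/3}$.
- **(W2)** $|(\mathcal T_\Lambda\sigma_{w_j})(u_i)|\le\theta$. *Also* $|\mathbb E[g_{w_i}\tilde g_{w_j}x^{\otimes q}]|\le\theta$ *whenever $g,\tilde g\in\mathcal G$, $g$ has rank at least $0.9m$, and $q\le m/5+2$.*
- **(W3)** $|\mathcal T_\Lambda\sigma_{w_i}|\le C$ *and* $|(\mathcal T_\Lambda\sigma_{w_i})(u_i,u_i,u_i)-\beta\Sigma w_i|\le C/\Lambda$.
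- **(W4)** $\Pr_x[|w_i\cdot x|\le\tau]\le C\tau$ *for all* $\tau\ge d^{-1/8}$.
- **(W5)** *There is a matrix $Q_i$ with $|Q_i|\le C$ such that $\|J(v,v')-\beta\Sigma-Q_i\|_{\rm op}=o(1)$, uniformly over $v,v'$ within $d^{-1/5}$ of $w_i$.*

The proof is in Appendix A. It is essential that the first bound in (W3) does not grow with $\Lambda$.

We next measure how much of a function is visible to neuron $i$. Let $[F]_i$ be the supremum of $|\langle F,F_i\rangle|$ over the test functions
$$F_i=H_{m-j}(w_i\cdot x)\,(z\cdot x)^j(z'\cdot x),\qquad 0\le j\le m/10,\quad |z|,|z'|\le1.$$
Note that $|\chi_{w_i}(F)|\le[F]_i$. By (W2), $[\sigma_{w_j}]_i\le\theta$ for $j\neq i$.

**Lemma 4.2.** *Under (W1) and (W2), every $F$ satisfies*
$$\sum_i[F]_i^2\le C\|F\|^2,\qquad \sum_i|(\mathcal T_\Lambda F)(u_i)|^2\le C\Lambda^2\|F\|^2.$$

*Proof.* Choose one test function for each $i$. Their Gram matrix has diagonal entries at most $C$ and off-diagonal entries at most $\theta\le1/k$ in absolute value. Its operator norm is therefore at most $C$, which gives the first bound. By (W1), the Gram matrix of the $u_i$ has operator norm at most $3$. Together with (5), this gives the second. ∎

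## 5 Listing the Hidden Directions

**Theorem 5.1.** *Algorithm 1 runs in polynomial time and outputs a list $\mathcal L$. If $W$ satisfies (W1)–(W5), then with probability $1-1/(2d)$ there are coefficients $|a_i|\le C$ and numbers $\delta_i\in[\theta,1]$ such that:*

1. $\|f_{a,W}-y^*\|\le\sqrt{\mathsf{opt}_W}+Ck\theta$;
2. *if $\delta_i<1$, then $\mathcal L$ contains a vector within $\delta_i$ of $w_i$;*
3. $\Gamma^2:=\sum_ia_i^2\delta_i^2\le C\log d\cdot(\mathsf{opt}_W+k^3\theta^2)$.

The constants $C_2,\Lambda_0$, and those passed to the lemmas of Section 3, are fixed in the proof.

> **Algorithm 1.** For each nonzero $\hat a\in\theta\mathbb Z$ with $|\hat a|\le C$:
>
> 1. Apply Lemma 3.2 to $\mathcal T_{\Lambda_0}y^*/\hat a$, and multiply the outputs by $(\beta\Sigma)^{-1}$.
> 2. For $\Lambda=2\Lambda_0,4\Lambda_0,\ldots$ up to $d^{1/4}$: for each $\hat w$ from the previous round, apply Lemma 3.3 to $\mathcal T_\Lambda y^*/\hat a$ with $\hat u=\hat w^{\otimes s}$ and $\delta=C_2/\Lambda$. Multiply the outputs by $(\beta\Sigma)^{-1}$.
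> 3. For $\delta=d^{-1/5},d^{-1/5}/2,\ldots$ down to $\theta$: for each $\hat w$ from the previous round, and each $z$ that Lemma 3.1 returns for $J(\hat w,\hat w)-\beta\Sigma$, form
> $$\hat w+(\beta\Sigma)^{-1}\big(\chi_{\hat w}(y^*/\hat a-\sigma_{\hat w})-\delta z\big).$$
>
> Discard vectors of norm above 2 as they arise. Output the vectors from all rounds.

*Proof.* Step 1 produces polynomially many vectors. There are $O(\log d)$ later rounds, and each multiplies their number by a constant. So the running time is polynomial.

**The coefficients.** Let $f=f_{a,W}$ be the projection of $y^*$ onto the span of the neurons, so $\|f\|\le1$. Let $i$ maximize $|a_i|$, and take $\Lambda$ to be a large constant. By (W2) and (W3),
$$|(\mathcal T_\Lambda f)(u_i,u_i,u_i)|\ge|a_i|\big(|\beta\Sigma w_i|-C/\Lambda-Ck\theta\big)\ge|a_i|/C.$$
The left side is at most $C$ by (5), so all $|a_i|\le C$. Round each $a_i$ to $\theta\mathbb Z$. This gives item 1.

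**The local noise.** Put $\nu=y^*-f_{a,W}$, so $\|\nu\|\le2$. Define
$$N_i^2=k^2\theta^2+[\nu]_i^2+\sum_\Lambda\Big([R_\Lambda\nu]_i^2+\Lambda^{-2}|(\mathcal T_\Lambda\nu)(u_i)|^2\Big).$$
Lemma 4.2 gives $\sum_iN_i^2\le C\log d\,\|\nu\|^2+k^3\theta^2$.

Set $\delta_i=\min\{1,CN_i/|a_i|\}$ with $C$ large, so that $\delta_i\ge\theta$. Then item 3 holds. For item 2, fix $i$ with $\delta_i<1$, so that $|a_i|\ge\Lambda_0N_i$, and follow the run with $\hat a=a_i$.

**Steps 1 and 2.** Suppose $|a_i|\ge\Lambda N_i$, and let $T=\mathcal T_\Lambda y^*/a_i$. We claim that, for a constant $C_1$ independent of $\Lambda$,
$$|T(u_i)|\le C_1,\qquad \big|(\beta\Sigma)^{-1}T(u_i,u_i,u_i)-w_i\big|\le C_1/\Lambda.\tag{7}$$
To see this, split $y^*=a_i\sigma_{w_i}+\sum_{j\ne i}a_j\sigma_{w_j}+\nu$.

- The first term is covered by (W3).
- By (W2), the second contributes at most $Ck\theta/|a_i|\le C/\Lambda$ to each bound.
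- The third contributes at most $\Lambda N_i/|a_i|\le1$ to the first bound. By (6), it contributes at most $CN_i/|a_i|\le C/\Lambda$ to the second.

We show by induction that round $\Lambda$ produces a vector within $2C_1/\Lambda$ of $w_i$, as long as $|a_i|\ge\Lambda N_i$. For $\Lambda_0$, apply Lemma 3.2 to $u_i/|u_i|$ with a small enough constant accuracy, and use $|u_i|=1+o(1)$.

For the inductive step, the previous round supplies $\hat w$ with $|\hat w-w_i|\le4C_1/\Lambda$. Hence $|\hat u-u_i|\le C_2/\Lambda$, where $C_2=s2^{s+1}C_1$. By Lemma 3.3 and (7), one of the new vectors has error at most
$$\frac{C_1}{\Lambda}+\frac K{|\beta|}\Big(\frac{39\zeta C_2}{\Lambda}+\frac{4C_1C_2^2}{\Lambda^2}\Big).$$
This is at most $2C_1/\Lambda$ if $\zeta$ is small and $\Lambda_0$ is large.

If the induction stops because $|a_i|<2\Lambda N_i$, the error is at most $4C_1N_i/|a_i|$ and we are done. Otherwise Step 3 begins with a vector within $d^{-1/5}$ of $w_i$.

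**Step 3.** Let $\Delta=w_i-\hat w$ with $|\Delta|\le\delta\le d^{-1/5}$, and let $F=y^*-a_i\sigma_{w_i}$. Then $\|F\|\le C$ and $[F]_i\le CN_i$. Expand
$$H_m(\hat w\cdot x)=\sum_{j=0}^m\binom mjH_{m-j}(w_i\cdot x)(-\Delta\cdot x)^j.$$
The terms with $j\le m/10$ contribute at most $C[F]_i$ to $|\chi_{\hat w}(F)|$. The others contribute at most $C\delta^{m/10}\|F\|\le C\theta$. So $|\chi_{\hat w}(F)|\le CN_i$.

Integrating along the segment from $\hat w$ to $w_i$ gives
$$\chi_{\hat w}(\sigma_{w_i}-\sigma_{\hat w})=\int_0^1J(\hat w+t\Delta,\hat w)\,\Delta\,dt.$$
Put $M=J(\hat w,\hat w)-\beta\Sigma$. By (W5),
$$\big|\chi_{\hat w}(y^*/a_i-\sigma_{\hat w})-\beta\Sigma\Delta-M\Delta\big|\le o(\delta)+CN_i/|a_i|.$$
Also $\|M-Q_i\|_{\rm op}=o(1)$, so Lemma 3.1 returns a $z$ with $|\delta z-M\Delta|\le3\zeta\delta$. For small $\zeta$, the corresponding update is within $\delta/4+CN_i/|a_i|$ of $w_i$.

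The error bound therefore halves in each round until it is $O(N_i/|a_i|)$. This proves item 2. Sampling errors are treated in Appendix B. ∎

## 6 Approximation Schemes for Wide Networks

Substituting the estimates $\hat w_i$ into the network can lose a factor of $k$, since adversarial errors can add up coherently. We avoid this by arranging that each neuron's remaining error is, up to a negligible term, a function of the *true* projection $w_i\cdot x$. By (W2), such functions are nearly orthogonal once their low-degree parts are removed.

Choose a threshold $\delta_0\ge d^{-1/6}$ and an integer $L$ with
$$4L+4\le p,\qquad 6K(4L+4)\,\delta_0^{1/8}\le1,\qquad \delta_0^{L/8}\le\theta.\tag{8}$$
Choose also a polynomial $P_0$ of degree at most $\ell$, and a number $\xi$, with
$$\|\sigma-P_0\|_G\le\min\{\xi,1\},\qquad \|(\sigma-P_0)_{w_i}\|\le\xi\quad\text{for all }i.\tag{9}$$
Put $D=\max\{n,2L+2,\ell\}$.

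> **Algorithm 2.**
>
> 1. Compute $\mathcal L$ with Algorithm 1.
> 2. Take as features the monomials of degree at most $D$, and their products with $\mathbf 1[|\hat w\cdot x|\le\tau]$ and $\mathbf 1[\hat w\cdot x>\tau]$. Here $\hat w$ ranges over $\mathcal L$, and $\tau$ over the powers of two in $[\theta,1]$.
> 3. Minimize the square loss to within $\epsilon/2$ over combinations of these features with coefficient $\ell_1$-norm at most $d^{CD}$.

This takes $d^{O(D)}$ samples and time.

**Lemma 6.1.** *Under the conclusions of Theorem 5.1, some combination $h^\circ$ allowed in Step 3 satisfies*
$$\|h^\circ-f_{a,W}\|\le C\Gamma\big(\delta_0^{1/8}+\xi/\delta_0\big)+Ck\sqrt\theta.$$

*Proof.* **A spline.** Convolve $\sigma$ with the probability density $c_L(1-t^2)^L$ on $[-1,1]$, where $c_L\le L$. The result $S$ equals $0$ for $t\le-1$ and $t$ for $t\ge1$. In between, it is a polynomial $P$ with $P''=c_L(1-t^2)^L$. Integrating twice from a knot gives
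$$\begin{aligned}|P(t)|&\le Lr^{L+2}(2+r)^L&&\text{if }|t+1|\le r,\\ |P(t)-t|&\le Lr^{L+2}(2+r)^L&&\text{if }|t-1|\le r.\end{aligned}\tag{10}$$
Put $S^\tau(t)=\tau S(t/\tau)$. Then $|\sigma-S^\tau|\le\tau\,\mathbf 1_{[-\tau,\tau]}$.

The additional functions in $\mathcal G$ are the functions $g-g^{<n}$, for $g=\sigma-P_0$ and for $g=\sigma-S^\tau$ with $\tau$ as in Algorithm 2.

**Neurons with $\delta_i\le\delta_0$.** Take $\hat w_i\in\mathcal L$ within $\delta_i$ of $w_i$. Let $\tau$ be the least power of two with $\tau\ge\delta_i\delta_0^{-1/4}$, so that $\tau\le2\delta_0^{3/4}$. Define
$$h_i(x)=\begin{cases}w_i\cdot x,&\hat w_i\cdot x>\tau,\\ \tau P(w_i\cdot x/\tau),&|\hat w_i\cdot x|\le\tau,\\ 0,&\hat w_i\cdot x<-\tau.\end{cases}$$
The regions depend only on $\hat w_i$, so $h_i$ is a combination of the features.

Let $r=|(w_i-\hat w_i)\cdot x|/\tau$. Every knot between $w_i\cdot x/\tau$ and $\hat w_i\cdot x/\tau$ is within $r$ of the former. So (10) gives
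$$|h_i-S^\tau_{w_i}|\le2Lr^{L+2}(2+r)^L.$$
The $L^{4L+4}$ norm of $r$ is at most $\kappa=K(4L+4)\delta_0^{1/4}\le1$. By Hölder's inequality and (8),
$$\|h_i-S^\tau_{w_i}\|\le(6\kappa)^L\le\theta.$$

Put $g^i=\sigma-S^\tau$. By (W4) at scale $2\delta_0^{3/4}$, both $\|g^i_{w_i}\|$ and $\|g^i\|_G$ are at most $C\tau\delta_0^{3/8}\le C\delta_i\delta_0^{1/8}$.

**Neurons with $\delta_i>\delta_0$.** Put $h_i=P_0(w_i\cdot x)$ and $g^i=\sigma-P_0$. By (9), both norms of $g^i$ are at most $\xi\le\delta_i\xi/\delta_0$.

**Summing.** Let $e^i=g^i-(g^i)^{<n}$, and set
$$h^\circ=\sum_ia_i\big(h_i+(g^i)^{<n}_{w_i}\big).$$
The moment bounds give $\|(g^i)^{<n}_{w_i}\|\le C\|g^i\|_G$. So in both cases
$$\|e^i_{w_i}\|\le C\delta_i(\delta_0^{1/8}+\xi/\delta_0).$$
The difference $f_{a,W}-h^\circ$ is within $Ck\theta$ of $\sum_ia_ie^i_{w_i}$. Each $e^i$ lies in $\mathcal G$ and has rank at least $n$, so (W2) gives
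$$\Big\|\sum_ia_ie^i_{w_i}\Big\|^2\le\sum_ia_i^2\|e^i_{w_i}\|^2+Ck^2\theta.$$
This proves the error bound.

Finally, $|a_i|\le C$ and $\tau\ge\theta$. The coefficients of $P$ and $P_0$ are at most $C^D$; for $P_0$ this follows from $\|P_0\|_G\le2$. Hence $h^\circ$ has coefficient norm at most $d^{CD}$. ∎

Put
$$\alpha_0=C\sqrt{\log d}\,\big(\delta_0^{1/8}+\xi/\delta_0\big).$$
In both applications below, $1+\alpha_0\le\sqrt d$. Theorem 5.1 and Lemma 6.1 then give $\|h^\circ-y^*\|\le(1+\alpha_0)\sqrt{\mathsf{opt}_W}+d^{-4c}$.

Let $\mathcal W$ be the set of $W$ satisfying (W1)–(W5) and (9). The algorithm does not depend on $W$, so we may choose $W\in\mathcal W$ with $\mathsf{opt}_W\le\mathsf{opt}+\epsilon/(4d)$. Since $\mathsf{opt}_W\le1$, the output satisfies
$$\|h-y^*\|^2\le(1+\alpha_0)^2\,\mathsf{opt}+\epsilon.\tag{11}$$

*Proof of Theorem 1.2.* We may assume $\gamma\le1/2$. Take
$$\delta_0=d^{-\gamma/3},\qquad L=\lceil24b/\gamma\rceil,\qquad p=\max\{4n,4L+4\},\qquad P_0=0,\qquad \xi=C.$$
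Then (8) holds, and (9) follows from (W1). So $\mathcal W$ is typical and $D$ is constant. In (11) we have $(1+\alpha_0)^2\le Cd^{2\gamma/3}\log d\le d^\gamma$. ∎

*Proof of Theorem 1.3.* Take
$$\delta_0=(\log d)^{-16},\qquad L=\lceil\log d\rceil,\qquad \ell=\lceil\log^{36}d\rceil.$$
Then (8) holds. Let $t_*=8\sqrt\ell$. Jackson's theorem gives a polynomial $P_0$ of degree at most $\ell$ that is within $Ct_*/\ell$ of $\sigma$ on $[-t_*,t_*]$. Outside this interval, Chebyshev's growth bound gives $|\sigma(t)-P_0(t)|\le3t_*(2|t|/t_*)^\ell$.

So any random variable $t$ with $\mathbb Et^{2\ell}\le(4\ell)^\ell$ satisfies
$$\mathbb E(\sigma(t)-P_0(t))^2\le C/\ell+9t_*^2\,4^{-\ell}\le C/\ell.$$
A standard Gaussian has $\mathbb Et^{2\ell}\le(2\ell)^\ell$. Hence $\mathbb E_w\mathbb E_x(w\cdot x)^{2\ell}\le(2\ell)^\ell$. By Markov's inequality, every $w_i\cdot x$ satisfies the moment condition except with probability $k2^{-\ell}$.

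Thus $\mathcal W$ is typical with $\xi=C\ell^{-1/2}$. This gives $\alpha_0=O((\log d)^{-3/2})$, and (11) completes the proof. ∎

## 7 Conclusions

When the hidden directions of a wide network are typical, moment bounds on the inputs suffice to learn it robustly. The directions are listed in polynomial time with weighted squared error $O(\log d)\cdot\mathsf{opt}$, up to a negligible term. Only the final regression needs quasi-polynomial time to reach a factor of $1+o(1)$.

It remains open whether a constant factor is possible in polynomial time in this generality. Biases, other activations and deeper networks are also open.

## A Proof of Lemma 4.1

Property (W1) is standard Gaussian concentration.

**(W2).** For independent weights $w,w'$,
$$\|\mathbb E\,u_iu_i^\top\|_{\rm op}\le\big(\mathbb E(w\cdot w')^{2s}\big)^{1/2}\le Cd^{-s/2}.$$
Since $w_i$ and $w_j$ are independent, (5) gives $\mathbb E|(\mathcal T_\Lambda\sigma_{w_j})(u_i)|^2\le C\Lambda^2d^{-s/2}$.

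Next apply (2) with $\phi=\tilde g_{w_j}$, and average over $w_j$:
$$\mathbb E_W\big|\mathbb E_x[g_{w_i}\tilde g_{w_j}x^{\otimes q}]\big|^2\le Cd^{\,m/5+2-0.45m}=Cd^{\,2-m/4}.$$
Both expectations are at most $\theta^4$. By Markov's inequality, each required bound fails with probability at most $\theta^2$. There are $O(k^2\log^2d)$ of them.

For the remaining properties we use the following consequence of Gaussian isoperimetry.

> $(\ast)$ If a set has probability at least $1/2$ under $N(0,I/d)$, then $w_i$ is within $d^{-1/3}$ of a point $w'$ in that set, except with probability $e^{-d^{1/3}/2}$.

We use $(\ast)$ only $O(k\log d)$ times, always with sets contained in $\{|w'|\le3/2\}$.

**(W3).** Fix $\Lambda$. Write $R=R_\Lambda$, $\rho=\sigma-\sigma^{<n}$ and $AF=\mathbb E[Fx^{\otimes n}]$. By (3), $\|A^*A\|_{\rm HS}\le Cd^{n/2}$. Since $\mathcal T_\Lambda=AR$ and $R$ is a contraction, (1) gives
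$$\mathbb E_w|\mathcal T_\Lambda\rho_w|^2\le C.\tag{12}$$

The operator $U^*U$ is $\Lambda^{-2}A^*A$ plus a positive operator of rank at most $Cd^{n-1}$. Each eigenvalue $\mu$ of $U^*U$ gives the eigenvalue $\mu/(1+\mu)\le\min\{1,\mu\}$ of $I-R$. By Weyl's inequalities and $\Lambda\le d^{1/4}$,
$$\|I-R\|_{\rm HS}^2\le Cd^{n-1}+Cd^n\Lambda^{-4}\le Cd^n\Lambda^{-4}.$$
Since $0\preceq I-R\preceq I$, (1) gives
$$\mathbb E_w\|(I-R)\rho_w\|^2\le C\Lambda^{-2}.\tag{13}$$

The function $\rho$ is even, so $\rho H_m$ is odd. Its coefficient on $H_1$ is $\mathbb E[\rho(H_n+mH_{m-1})]=\beta$. Thus $\rho H_m-\beta H_1$ has rank at least 3, and (2) gives
$$\mathbb E_w|\chi_w(\rho_w)-\beta\Sigma w|^2\le C/d.\tag{14}$$

By Markov's inequality, with probability at least $1/2$ a point $w'$ satisfies the bounds (12)–(14) itself, with larger constants. On the ball of radius 2, the moment bounds show that $w\mapsto\rho_w$ and $w\mapsto\chi_w(\rho_w)$ are $C$-Lipschitz. So $(\ast)$, (5) and $d^{-1/3}\le1/\Lambda$ give
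$$|\mathcal T_\Lambda\rho_{w_i}|\le C,\qquad \|(I-R)\rho_{w_i}\|\le C/\Lambda,\qquad |\chi_{w_i}(\rho_{w_i})-\beta\Sigma w_i|\le C/\Lambda.$$

The first of these, with (5) for $\pi=\sigma^{<n}_{w_i}$, gives the first part of (W3). For the second part, (5) and (6) give
$$(\mathcal T_\Lambda\sigma_{w_i})(u_i,u_i,u_i)=\chi_{w_i}(\rho_{w_i})-\chi_{w_i}((I-R)\rho_{w_i})+O(\theta)=\beta\Sigma w_i+O(1/\Lambda).$$

**(W4).** It suffices to treat $\tau=2^jd^{-1/8}\le1$. We have $\mathbb E_w\Pr_x[|w\cdot x|\le2\tau]\le2\tau$. By Markov's inequality and $(\ast)$, some $w'$ within $d^{-1/3}$ of $w_i$ has $\Pr_x[|w'\cdot x|\le2\tau]\le6\tau$. Chebyshev's inequality for $(w_i-w')\cdot x$ then gives
$$\Pr_x[|w_i\cdot x|\le\tau]\le6\tau+Cd^{-2/3}\tau^{-2}\le C\tau.$$

**(W5).** The odd part of $\sigma'H_m$ is $H_m/2$. Hence $\sigma'H_m=\beta+\beta'H_2+g$, where $\beta'$ is a constant and $g$ has rank at least 4. Therefore
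$$J(w,w)=\beta\Sigma+Q(w)+\mathbb E[g_wxx^\top],\qquad Q(w)=\beta'\,\mathbb E[H_2(w\cdot x)\,xx^\top].$$
By (2), $\mathbb E_w|Q(w)|^2\le C$ and $\mathbb E_w|\mathbb E_x[g_wxx^\top]|^2\le C/d$. By Markov's inequality and $(\ast)$, some $w'$ within $d^{-1/3}$ of $w_i$ satisfies both bounds, with larger constants. Put $Q_i=Q(w')$.

For any $v$ within $d^{-1/5}$ of $w_i$, (W4) and Chebyshev's inequality give
$$\Pr_x[\sigma'(v\cdot x)\ne\sigma'(w_i\cdot x)]\le Cd^{-1/8}+Cd^{-2/5+1/4}=o(1).$$
This applies in particular to $v=w'$. Testing against unit vectors, and using Hölder's inequality with the moment bounds, we get $\|J(v,v')-J(w',w')\|_{\rm op}=o(1)$ for all $v,v'$ in the stated range. ∎

## B Estimation from Samples

Every expectation used by the algorithms has the form $\mathbb E[\phi(\tilde x)]$ or $\mathbb E[\tilde y\phi(\tilde x)]$ under the distribution of Lemma 2.1. Here $|\phi|\le M$, with $M=d^{O(1)}$ in Algorithm 1 and $M=d^{O(D)}$ in Algorithm 2. Under the original distribution these expectations equal
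$$\mathbb E\big[(|x|^2/d)\,\phi(\tilde x)\big]\qquad\text{and}\qquad\mathbb E\big[y\,(|x|/\sqrt d)\,\phi(\tilde x)\big].$$

Since $\mathbb Ey^2\le1$ and $\mathbb E|x|^4\le Cd^2$, both integrands have $L^{4/3}$ norm at most $CM$. By the von Bahr–Esseen inequality, an average of $N$ samples has expected error at most $CMN^{-1/4}$. We use fresh samples for each estimate, and apply Markov's inequality and a union bound.

**Algorithm 1.** The map $G\mapsto(I+G)^{-1}$ is 1-Lipschitz on positive semidefinite matrices. So polynomially many samples give $\mathcal T_\Lambda y^*$, $\Sigma$, $J(\hat w,\hat w)$ and the Chow vectors to error $\theta$. Since $\theta\le N_i$ and $|a_i|\le C$, these errors change only the constants in (7) and in the analysis of Step 3.

**Algorithm 2.** Estimate the Gram matrix of the features, and their correlations with $y$, to entrywise error $\epsilon d^{-2CD}/20$. This determines the objective, up to an additive constant, to within $\epsilon/6$ on the feasible set. The empirical problem is a convex quadratic program, which we solve to accuracy $\epsilon/6$.
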